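\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cF}{{\mathcal F}}

\title{On exactness of the first moment relaxation\\ of plane quartics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short self-contained proof of Henrion's criterion for the
convex hull of a plane quartic to equal its first moment relaxation, which
has at most 12 lifting variables. The original argument relies on
semidefinite duality and on Hilbert's theorem on ternary quartics. Here both
are replaced by the diagonalization of one real symmetric matrix. Necessity
of the criterion is obtained by averaging two points. The representation of
rational quartics with 2 lifting variables follows as well, and three
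examples show how the criterion must be read in borderline cases.
\end{abstract}

\begin{center}\small
{\bf Keywords}\\[1em]
moment matrices; non-negative polynomials; convex hulls of curves
\end{center}

\section{Introduction}

A linear function can be minimized over a convex set by semidefinite
programming as soon as the set is written as a projection of the solution
set of a linear matrix inequality (LMI). Lasserre's moment construction
\cite{l} produces outer approximations of this form, and one would like to
know when they are exact. For the first approximation of a plane curve of
degree four, Henrion \cite[Lemma 2]{h} gave a criterion in terms of
non-negativity of a family of quartics. This is the main result of \cite{h},
from which the other exactness tests of that paper are derived.

Write $\R[x]_d$ for the real polynomials of degree at most $d$ in
$x=(x_1,x_2)$. Given a quartic $p\in\R[x]_4$, put
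\[
\cC=\{x\in\R^2 :\: p(x)=0\},\qquad \cP=\mathrm{conv}\:\cC .
\]
We keep the sign convention of \cite{h}, namely
\begin{equation}\label{sign}
\{x\in\R^2 :\: p(x)\geq 0\}\subset\cP .
\end{equation}
The half-planes containing $\cP$ are described by the cone
\[
\cF=\{f\in\R[x]_1 :\: f\geq 0 \mbox{ on } \cP\}.
\]
By separation, a point $x$ lies in the closure $\overline{\cP}$ if and only
if $f(x)\geq0$ for all $f\in\cF$. The criterion asks that $f-p$ be
non-negative on the whole plane for these $f$, suitably scaled.

The proof in \cite{h} is brief because its difficult step is a citation:
by Hilbert's theorem \cite{hi}, a non-negative bivariate quartic is a sum of
squares (SOS). A duality lemma then carries this information over to the
moment relaxation. We work with moments from start to finish, and no SOS
decomposition is constructed or quoted. The whole proof consists of Lemmas
\ref{key} and \ref{exact}. Its only tools are the separation property just
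mentioned, the existence of a minimum on a sphere, and the spectral theorem
for real symmetric matrices.

\section{Primal moment relaxation}

A vector $y=(y_{ij})_{i+j\leq4}\in\R^{15}$ is the same thing as a linear
functional $L$ on $\R[x]_4$, through $L(x_1^ix_2^j)=y_{ij}$. Its moment
matrix $M_2(y)$ is the 6-by-6 matrix of the bilinear form
$(g,h)\mapsto L(gh)$ in the monomial basis of $\R[x]_2$. Thus the LMI
$M_2(y)\succeq0$ says that
\[
L(g^2)\geq 0 \quad\mbox{for all } g\in\R[x]_2 ,
\]
in which case we call $L$ \emph{square-positive}. The first relaxation is
\[
\cP_2=\{(L(x_1),L(x_2)) :\: L \mbox{ square-positive},\; L(1)=1,\; L(p)=0\}.
\]
Its lifting variables are the 12 moments of degrees 2, 3 and 4. The set
$\cP_2$ is convex, and evaluation at a point of $\cC$ is an admissible $L$.
Therefore $\cP\subset\cP_2$.

When convenient, we identify $g\in\R[x]_d$ with the form
$x_0^d\,g(x_1/x_0,x_2/x_0)$, for $d=2$ and $d=4$. This respects products of
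quadratics. By continuity, a polynomial which is non-negative on $\R^2$
becomes a form which is non-negative on $\R^3$.

\section{Non-negative quartics}

\begin{lemma}\label{key}
If $L$ is square-positive and $q\in\R[x]_4$ is non-negative on $\R^2$, then
$L(q)\geq0$.
\end{lemma}

{\bf Proof:}
We first make $q$ quadratic in $x_2$. View $q$ as a form, and let $m\geq0$
be its minimum on the unit sphere. Subtracting $m(x_0^2+x_1^2+x_2^2)^2$
keeps $q$ non-negative and does not increase $L(q)$, so we may assume that
$q$ has a zero on the sphere. Rotating the three variables in both $q$ and
$L$, which preserves the hypotheses, we put this zero at $(0,0,1)$. Then $q$
has no term $x_2^4$. Set $x_0=1$. For fixed $x_1$, the polynomial $q$ is
non-negative of degree at most three in $x_2$, hence of degree at most two.
Thus
\[
q=a(x_1)+b(x_1)\,x_2+c(x_1)\,x_2^2,
\qquad \deg a\leq4,\quad \deg b\leq3,\quad \deg c\leq2 .
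\]

Next we replace $x_1$ by a symmetric matrix. Adding
$\varepsilon\int_{[0,1]^2}$ to $L$ and letting $\varepsilon\downarrow0$ at
the end, we may assume that $\ip{g}{h}=L(gh)$ is an inner product on
$\R[x]_2$. Choose an orthonormal basis $e_1,\ldots,e_6$ such that
$e_1,e_2,e_3$ span $\R[x]_1$. Let $T$ be the self-adjoint operator on
$\R[x]_2$ with matrix
\[
T_{ij}=\begin{cases}
L(x_1e_ie_j) & \mbox{if } i\leq3 \mbox{ or } j\leq3,\\
0 & \mbox{otherwise.}
\end{cases}
\]
For $j\leq3$ we have $Te_j=\sum_i\ip{e_i}{x_1e_j}\,e_i=x_1e_j$, so $T$ acts
on $\R[x]_1$ as multiplication by $x_1$. With $u=1$ and $v=x_2$, it follows
that
\[
(u,\;Tu,\;T^2u,\;v,\;Tv)=(1,\;x_1,\;x_1^2,\;x_2,\;x_1x_2).
\]
Each monomial of $q$ is a product of two entries of this list. Since $T$ is
self-adjoint, this gives
\[
L(q)=\ip{a(T)u}{u}+\ip{b(T)u}{v}+\ip{c(T)v}{v}.
\]

Finally, take an orthonormal eigenbasis of $T$, with eigenvalues $t_k$, in
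which $u$ and $v$ have coordinates $u_k$ and $v_k$. Then
\begin{equation}\label{sum}
L(q)=\sum_{k=1}^6\left(a(t_k)\,u_k^2+b(t_k)\,u_kv_k+c(t_k)\,v_k^2\right).
\end{equation}
The $k$th term equals $u_k^2\,q(t_k,v_k/u_k)\geq0$ if $u_k\neq0$, and it is
the limit of $s^2q(t_k,v_k/s)\geq0$ as $s\to0$ if $u_k=0$. $\Box$

\section{Exactness}

Consider the condition
\begin{equation}\label{cond}
\mbox{for each $f\in\cF$ there is $\lambda\geq0$ such that
$f-\lambda p\geq0$ on $\R^2$.}
\end{equation}

\begin{lemma}[Henrion's criterion]\label{exact}
If (\ref{cond}) holds, then $\cP\subset\cP_2\subset\overline{\cP}$. In
particular, if $\cP$ is closed, then $\cP=\cP_2$ is semidefinite
representable with at most 12 lifting variables. Conversely, if
$\cP_2\subset\overline{\cP}$ and $p$ takes a positive value, then
(\ref{cond}) holds.
\end{lemma}

{\bf Proof:}
Assume (\ref{cond}), and let $x^*\in\cP_2$ come from the functional $L$. For
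every $f\in\cF$, Lemma \ref{key} gives
\[
f(x^*)=L(f)=L(f-\lambda p)\geq0 .
\]
Hence $x^*\in\overline{\cP}$.

For the converse, let $f\in\cF$, so that $f\geq0$ on $\cP_2$, and put
\[
\lambda=\inf\{f(z)/p(z) :\: z\in\R^2,\; p(z)>0\}.
\]
This is a non-negative real number by (\ref{sign}). The inequality
$f\geq\lambda p$ holds where $p>0$ by definition, and where $p=0$ because
$\cC\subset\cP$. Now let $p(w)<0$. For any $z$ with $p(z)>0$, the functional
\[
L(g)=\frac{p(z)\,g(w)-p(w)\,g(z)}{p(z)-p(w)}
\]
is a convex combination of two evaluations, and $L(p)=0$. It defines a point
of $\cP_2$, so $L(f)\geq0$, that is, $f(w)\geq p(w)f(z)/p(z)$. Letting
$f(z)/p(z)$ tend to $\lambda$ yields $f(w)\geq\lambda p(w)$. $\Box$

\medskip

This completes the proof of the criterion. Let us match the statement with
the wording of \cite[Lemma 2]{h}, where three points are left implicit.

First, $f$ is a projective point in \cite{h}, and its scale is used to make
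the multiplier equal to one. This agrees with (\ref{cond}): a non-constant
$f$ takes negative values, so $\lambda>0$, and the representative
$f/\lambda$ satisfies $f/\lambda-p\geq0$. For constant $f$ we can take
$\lambda=0$. If $\cP$ is bounded, then $p$ is bounded above by (\ref{sign}),
and positive constants can be scaled to dominate $p$ too. In general they
cannot, see Example \ref{parabola}.

Second, \cite[Section 3]{h} treats $\cP$ as an intersection of closed
half-planes, hence as a closed set. This is automatic if $\cC$ is bounded.
Example \ref{open} shows that the closure in Lemma \ref{exact} is needed
otherwise.

Third, necessity can fail if $p$ has no positive value, see Example
\ref{circle}. The next two lemmas show that no criterion is required in this
degenerate case.

\begin{lemma}\label{atoms}
A square-positive functional on ternary quartic forms is a finite sum of
evaluations at points of $\R^3$.
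\end{lemma}

{\bf Proof:}
The evaluations at points of the unit sphere form a compact set, and each
takes the value 1 at $(x_0^2+x_1^2+x_2^2)^2$. Their convex hull is therefore
compact and avoids the origin, so it generates a closed convex cone. If $L$
were outside this cone, separation would give a non-negative form $q$ with
$L(q)<0$, contrary to Lemma \ref{key}. Non-negative weights are absorbed by
scaling the points. $\Box$

\begin{lemma}\label{degenerate}
If $p\leq0$ on $\R^2$, then $\cP=\cP_2$.
\end{lemma}

{\bf Proof:}
Let $L$ define a point of $\cP_2$, and write it as a finite sum of
evaluations at points $z=(z_0,z_1,z_2)$. Since $L(p)=0$, the non-positive
form $p$ vanishes at each of them. For $f\in\R[x]_1$, viewed as a quartic
form, we have
\[
L(f)=\sum_{z:\:z_0\neq0}z_0^4\,f(z_1/z_0,z_2/z_0).
\]
The choices $f=1,x_1,x_2$ exhibit $(L(x_1),L(x_2))$ as a convex combination
of points of $\cC$. $\Box$

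\section{Examples}

\subsection{Quartic parabola}\label{parabola}

For $p=x_2-x_1^4$, the set $\cP=\{x:\:x_2\geq x_1^4\}$ is closed. If $L$
defines a point of $\cP_2$, the Cauchy--Schwarz inequality gives
\[
L(x_1)^4\leq L(x_1^2)^2\leq L(x_1^4)=L(x_2),
\]
so $\cP=\cP_2$. Yet no constant dominates $p$. The value $\lambda=0$ must
therefore be allowed in (\ref{cond}).

\subsection{Non-closed hull}\label{open}

For $p=x_2-x_1^2(x_2-1)^2$, the curve consists of the points
$(\pm\sqrt{s}/|s-1|,\,s)$ with $s\geq0$, $s\neq1$. Its convex hull contains
the half-line $\{x_1=0,\;x_2\geq0\}$, together with horizontal segments,
centered on this half-line, whose length tends to infinity as $s\to1$. Hence
\[
\cP=\{x:\:x_2>0\}\cup\{(0,0)\},
\]
and (\ref{sign}) holds. The elements of $\cF$ are $f=\alpha x_2+\beta$ with
$\alpha,\beta\geq0$, and (\ref{cond}) holds with $\lambda=\alpha$. However,
$p(2,1)=1$ and $p(0,-1)=-1$. Averaging these two evaluations shows that
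$(1,0)\in\cP_2\setminus\cP$.

\subsection{Double circle}\label{circle}

For $p=-(1-x_1^2-x_2^2)^2$, the set $\cP$ is the closed unit disk, and
$\cP=\cP_2$ by Lemma \ref{degenerate}. Take $f=1-x_1$. Whatever $\lambda$
is, $f-\lambda p$ vanishes at $(1,0)$ with gradient $(-1,0)$, so it takes
negative values. Thus (\ref{cond}) fails although the relaxation is exact.

\section{Rational curves}

The second representation of \cite{h}, Lemma 7 there, also follows from
Lemma \ref{atoms}. Let a projective curve, not contained in a line, be
parametrized by three quartic forms $p_0,p_1,p_2$ in $t=(t_0,t_1)$. In
homogeneous coordinates its convex hull is the cone
\[
{\mathcal K}=\mathrm{conv}\,\{(p_0(t),p_1(t),p_2(t)) :\: t\in\R^2\}.
\]
When $p_0$ is positive definite, the section $x_0=1$ of $\mathcal K$ is the
usual convex hull of the points $(p_1(t)/p_0(t),\,p_2(t)/p_0(t))$. For
$y\in\R^5$, define a functional on binary quartic forms by
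$\ell_y(t_0^{4-i}t_1^i)=y_i$, and let
\[
H(y)=\left[\begin{array}{ccc}
y_0&y_1&y_2\\ y_1&y_2&y_3\\ y_2&y_3&y_4
\end{array}\right].
\]

\begin{lemma}\label{rational}
${\mathcal K}=\{(\ell_y(p_0),\ell_y(p_1),\ell_y(p_2)) :\: H(y)\succeq0\}$.
\end{lemma}

{\bf Proof:}
The LMI $H(y)\succeq0$ means that $\ell_y$ is non-negative on squares of
binary quadratic forms. Evaluations have this property, so the right-hand
side, which is convex, contains $\mathcal K$. Conversely, if $H(y)\succeq0$,
then $q\mapsto\ell_y(q(t_0,t_1,0))$ is square-positive on ternary quartic
forms, hence a finite sum of evaluations. Restricting to forms in the first
two variables, we find that $\ell_y$ is a finite sum of evaluations at
points of $\R^2$. Its image thus lies in the convex cone $\mathcal K$.
$\Box$

\medskip

The $p_i$ are linearly independent, so the equations $x_i=\ell_y(p_i)$
eliminate three of the five moments, and 2 lifting variables remain. The
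idea of viewing $\mathcal K$ as a linear image of the Hankel cone is
Hildebrand's, as reported in \cite{h}, where a related representation is
credited to Parrilo.

\section{Conclusion}

Sufficiency of Henrion's criterion comes down to the identity (\ref{sum}),
and necessity to functionals supported on two points. The degree and the
dimension matter only in Lemma \ref{key}, where one real zero makes a
ternary quartic quadratic in one variable.

By separation, Lemma \ref{key} is equivalent to Hilbert's theorem without
the bound on the number of squares. Its statement is therefore classical,
and its proof should be compared with the elementary proofs which could be
inserted in \cite{h} in place of the citation. Choi and Lam \cite{cl} study
extremal forms. In the constructive version of their argument by Xu and Yao
\cite{xy}, squares are subtracted until the form has three zeros, through
four lemmas with several subcases. Pfister \cite{p}, see also
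\cite[Sections 1 and 2]{ps}, needs only one zero. He then distinguishes
three cases according to the rank of the coefficient $c$. In the main case
he writes the sextic $4ac-b^2$ as $\eta^2+c\,\xi^2$, by factoring it and
composing representations of the factors, and he concludes by a divisibility
argument over $\mathbb C$. Alternatively, one can appeal at that point to
the factorization theorem for positive semidefinite univariate matrix
polynomials \cite{clr,hs}. Grinshpan and Woerdeman \cite{gw} work on the
moment side, as we do. They prove Lemma \ref{atoms} by examining extreme
rays, with separate arguments for ranks one, two, three and at least four.
The proof of Lemma \ref{key} involves no extreme rays, no factorization of
polynomials and no classification by rank or by zeros. On the other hand, it
does not exhibit squares or count them, which the criterion does not
require.

The ingredients have a history of their own. The reduction to a zero at
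$(0,0,1)$ is the opening step of \cite{p,ps,xy}. The operator $T$ is a block
version of the Jacobi matrix of Gaussian quadrature \cite{gow}, and
extending a shift to a self-adjoint operator is a standard device for
truncated moment problems, see e.g.\ \cite{a}. The choice of $\lambda$ in
Lemma \ref{exact} imitates the one-dimensional step of the Hahn--Banach
theorem. Lemma \ref{atoms} is deduced from Hilbert's theorem by the same
separation argument in \cite[Theorem 1]{h2}. General descriptions of
exactness by SOS certificates can be found in \cite{l,gpt,nps}. What this
note adds is the observation that, once the zero is in place, diagonalizing
the single operator $T$ finishes the proof. We do not know of an earlier
occurrence of this argument.

\begin{thebibliography}{99}

\bibitem{a}
T. Ando. Truncated moment problems for operators.
Acta Sci. Math. (Szeged) 31:319--334, 1970.

\bibitem{cl}
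M. D. Choi, T. Y. Lam. Extremal positive semidefinite forms.
Math. Ann. 231:1--18, 1977.

\bibitem{clr}
M. D. Choi, T. Y. Lam, B. Reznick. Real zeros of positive semidefinite
forms I. Math. Z. 171:1--26, 1980.

\bibitem{gow}
G. H. Golub, J. H. Welsch. Calculation of Gauss quadrature rules.
Math. Comp. 23:221--230, 1969.

\bibitem{gpt}
J. Gouveia, P. A. Parrilo, R. R. Thomas. Theta bodies for polynomial ideals.
arXiv:0809.3480, 2008.

\bibitem{gw}
A. Grinshpan, H. J. Woerdeman. A linear-algebraic proof of Hilbert's ternary
quartic theorem. arXiv:1905.04751, 2019.

\bibitem{hs}
C. Hanselka, R. Sinn. Positive semidefinite univariate matrix polynomials.
arXiv:1707.08261, 2017.

\bibitem{h}
D. Henrion. On semidefinite representations of plane quartics.
arXiv:0809.1826, 2008.

\bibitem{h2}
D. Henrion. Semidefinite representation of convex hulls of rational
varieties. arXiv:0901.1821, 2009.

\bibitem{hi}
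D. Hilbert. \"Uber die Darstellung definiter Formen als Summe von
Formenquadraten. Math. Ann. 32:342--350, 1888.

\bibitem{l}
J. B. Lasserre. Convex sets with semidefinite representation.
Math. Program. 120:457--477, 2009.

\bibitem{nps}
T. Netzer, D. Plaumann, M. Schweighofer. Exposed faces of semidefinitely
representable sets. arXiv:0902.3345, 2009.

\bibitem{p}
A. Pfister. On Hilbert's theorem about ternary quartics.
Contemp. Math. 344:295--301, 2004.

\bibitem{ps}
A. Pfister, C. Scheiderer. An elementary proof of Hilbert's theorem on
ternary quartics. J. Algebra 371:1--25, 2012.

\bibitem{xy}
J. Xu, Y. Yao. A proof of Hilbert's theorem on ternary quartic forms with
the ladder technique. arXiv:1701.08294, 2017.

\end{thebibliography}

\end{document}
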